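# The Minimax Error of Unlabeled Compressive Sensing under Sparse Permutation

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-sparse vector in $\mathbb R^p$ is observed through $N$ noisy Gaussian measurements. Of these, $m$ have known correspondences, and at most $s$ of the other $n$ are permuted. Sresth, Mulleti and Rajwade bounded the joint error of a Lasso-type estimate of the signal and of the permutation corruption vector. This paper determines the minimax order of that error. With noise level $\sigma$ and amplitude signal-to-noise ratio $\rho$, the squared error has order

$$\sigma^2\frac{k\log(ep/k)}{N}+\sigma^2\frac sn\min\Big\{\rho^2,\ \frac{\log^{3/2}(en/s)}{\rho}+\min\Big(1,\frac s\rho\Big)\Big\},$$

for all $\rho$ between $\sqrt{k\log(ep/k)/N}$ and $e^{cN}$. A polynomial-time estimator attains this rate for $n\gtrsim k\log(ep/k)$ and any fixed permuted fraction $s/N<1$. The second term can be polynomially smaller than the best possible error for general sparse corruptions. When that term dominates, $1\ll s\ll n$ and $\rho\ll s$, we also find the exact minimax constant.

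## 1 Introduction

Unlabeled compressive sensing asks for a sparse vector $\beta^*\in\mathbb R^p$ given $A\in\mathbb R^{N\times p}$ and

$$y=PA\beta^*+w,\tag{1}$$

where $w$ is noise and $P$ is an unknown permutation matrix. Such data arise in record linkage and in matching feature points between images. Repairing the data also requires an estimate of the corruption $PA\beta^*-A\beta^*$. We write $e^*$ for its restriction to the $n$ unverified measurements, divided by $\sqrt n$.

**Known correspondences:** Sresth, Mulleti and Rajwade (TMLR, Theorem 1), henceforth SMR, extend the robust Lasso of Nguyen & Tran (2013) to the case of $m=N-n$ verified measurements. For well-conditioned Gaussian designs, they assume $n\gtrsim k\log p$ and

$$s\lesssim\min\Big\{\frac N{\log n},\ \frac Nn\cdot\frac{k\log p}{\log n},\ n\Big\}.$$

With probability $1-2/p-2/n$, they obtain

$$\|\tilde\beta-\beta^*\|_2+\|\tilde e-e^*\|_2\lesssim\frac{\sigma}{k_l^2}\max\Big\{\sqrt{\frac{k\log p}N},\ \frac{\sqrt{ns\log n}}N\Big\}.\tag{2}$$

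Their proof has $k_l^2\le n/(32N)$, so the second term is at least of order $\sigma\sqrt{s\log n/n}$.

**Permutations as outliers:** Dalalyan & Thompson (2019) sharpened the robust Lasso bound for $\beta^*$. Sorted-$\ell_1$ variants tolerate a small constant fraction of outliers and replace $\log n$ by $\log(n/s)$ (Thompson, 2020; Minsker et al., 2024). Least absolute deviations tolerates any fraction below about $0.239$ (Karmalkar & Price, 2019). These results cover arbitrary sparse corruptions. In that generality $e^*$ cannot be estimated more accurately than $\sigma\sqrt{s\log(en/s)/n}$, even if $\beta^*$ is known (Donoho et al., 1992).

**Using the permutation structure:** Slawski & Ben-David (2019), Zhang & Li (2023) and Ota & Imaizumi (2026) give conditions for exact recovery of $P$. The guarantee of Zhang and Li for sparse signals needs $\rho\gtrsim n^2$. Slawski et al. (2021) fit a mixture model and give asymptotics in fixed dimension. Pananjady et al. (2017) study denoising under unrestricted permutations. To our knowledge, the optimal order of the error in (2) has not been determined.

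### 1.1 Contributions

1. We give a polynomial-time estimator that tolerates any fixed permuted fraction below one. In its mean squared error, the factor $\log n$ from (2) is replaced by the function $\psi$ of Table 1 (Theorem 1).
2. We prove a matching lower bound for all estimators (Theorem 2).
3. We find the exact asymptotic risk for sparse permutations with $\rho=o(s)$, when the corruption term dominates (Theorem 3).

| Signal-to-noise ratio | Order of $\psi$ | Source of the error |
|---|---|---|
| $\rho\le\sqrt L$ | $\rho^2$ | typical mismatches are undetectable |
| $\sqrt L\le\rho\le L^{3/2}$ | $L^{3/2}/\rho$ | a few mismatches are undetectable |
| $L^{3/2}\le\rho\le s$ | $1$ | noise in the detected measurements |
| $\rho\ge s$ | $s/\rho$ | confusion between nearby permuted values |

Table 1: Squared error per permuted measurement, in units of $\sigma^2$. Here $L=\log(en/s)$, and the table is drawn for $s\ge L^{3/2}$.

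## 2 Problem Formulation and Notations

We use model (1) with the following assumptions.

(C1) The rows $a_i$ of $A$ are i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma$ is unknown and $\kappa^{-1}I\preceq\Sigma\preceq I$. The noise $w\sim\mathcal N(0,\sigma^2I_N)$ is independent of $A$, and $\sigma>0$.

(C2) The vector $\beta^*\ne0$ is $k$-sparse.

(C3) The last $m=N-n\ge0$ measurements have known correspondences. The other $n$ form $(A_2,y_2)$.

(C4) We have $y_i=a_{\pi(i)}^T\beta^*+w_i$. The unknown permutation $\pi$ is a fixed parameter, so it does not depend on $(A,w)$. The set $S=\{i:\pi(i)\ne i\}\subseteq[n]$ has at most $s$ elements, where $2\le s\le\min\{n,(1-\alpha)N\}$ for some $\alpha>0$.

Constants $c,C>0$ depend only on $(\kappa,\alpha)$ and may change between lines. Unmarked norms are Euclidean, and $\|v\|_\Sigma^2=v^T\Sigma v$. Put

$$d=k\log(ep/k),\qquad L=\log(en/s),\qquad\tau=\|\beta^*\|_\Sigma,\qquad\rho=\tau/\sigma,$$

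$$\psi_0=L^{3/2}/\rho+\min(1,s/\rho),\qquad\psi=\min(\rho^2,\psi_0).$$

Then $\min(\rho^2,1/\rho)\le\psi\le L+1$.

The vector $t=A_2\beta^*$ has law $\mathcal N(0,\tau^2I_n)$. The corruption is $z_i=t_{\pi(i)}-t_i$, and $e^*=z/\sqrt n$. The loss is that of (2):

$$\mathrm{Err}=\|\hat\beta-\beta^*\|+\|\hat e-e^*\|.$$

Finally, let $\hat\Sigma=A^TA/N$, and let $\mathcal U$ be the set of $2k$-sparse vectors of norm at most one. The norm $\|g\|_*=\sup_{v\in\mathcal U}v^Tg$ is the Euclidean norm of the $2k$ entries of $g$ largest in magnitude.

## 3 Sine-Refined Decoding and Selective Rematching

For $\tilde y\in\mathbb R^N$, put $\Gamma(x)=\|A^T(\tilde y-Ax)/N\|_*$. To compute $\mathrm{Dec}(\tilde y)$, minimize the convex function $\|x\|_1/\sqrt k+32\kappa\,\Gamma(x)$ and keep the $k$ entries largest in magnitude. This is a penalized recovery rule in the style of Juditsky & Nemirovski (2011).

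The first stage applies this decoder to residuals passed through the sine score of Andrews (1974). A permuted measurement has a widely dispersed residual, so its sine nearly averages out.

**Algorithm 1: Sine-refined decoding.** The parameter $K=K(\kappa,\alpha)$ is a large constant.

1. Set $b=\mathrm{Dec}(y)$ and $\hat\omega=\|y\|/\sqrt N$. If $\hat\omega\le K\sigma$, go to step 4.
2. Replace $b$ by $b\,\|y\|/\|Ab\|$.
3. For $j=\lfloor\log_2(\hat\omega/(K\sigma))\rfloor,\dots,1,0$, set $r=2^j\sigma$, $R=(y-Ab)/r$ and $\hat\nu=N^{-1}\sum_i\cos R_i$. Replace $b$ by $\mathrm{Dec}(Ab+(r/\hat\nu)\sin R)$, with the sine taken entrywise.
4. Return $\hat\beta=b$. Return $0$ instead if $\|b\|>\|y\|$ or a division by zero occurred.

The second stage uses the fact that the value belonging to a permuted measurement comes from another permuted row. It therefore searches mainly among about $s$ candidates. Ota & Imaizumi (2026) exploit this fact for exact recovery through a penalized assignment problem.

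**Algorithm 2: Selective rematching.** Set $\hat t=A_2\hat\beta$ and $\lambda=6\sigma\sqrt L$.

1. Flag the set $\hat S=\{i\le n:|y_i-\hat t_i|>\lambda\}$.
2. For $i\in\hat S$, let $J(i)$ minimize $|y_i-\hat t_j|+\lambda\mathbf 1\{j\notin\hat S\}$ over $j\le n$.
3. Set $\tilde z_i=\hat t_{J(i)}-\hat t_i$ on $\hat S$, and $\tilde z_i=0$ elsewhere.
4. Return $\hat e=\tilde z/\sqrt n$ if $\|\hat t\|>\sigma\sqrt n$, and $\hat e=0$ otherwise.

The total cost is $O(\log(2+\hat\omega/\sigma))$ convex programs and $O(n^2)$ operations for rematching.

### 3.1 Theoretical Guarantees

All proofs are in the supplementary material. The first two lemmas concern the signal.

**Lemma 1 (Decoder).** *Suppose $|v^T(\hat\Sigma-\Sigma)v'|\le1/(32\kappa)$ for all $v,v'\in\mathcal U$. Then $\|\mathrm{Dec}(\tilde y)-x^0\|\le64\kappa\,\Gamma(x^0)$ for every $\tilde y$ and every $k$-sparse $x^0$.*

**Lemma 2 (Signal error).** *Suppose $N\ge Cd$ and $\rho\le e^{cN}$, and put*

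$$\Delta_q=\sigma\sqrt{(d+q)/N}+(s/N)\,\tau e^{-\rho^2/2}.$$

*Then $\mathbb P(\|\hat\beta-\beta^*\|>C\Delta_q)\le e^{-q}$ for $1\le q\le cN$, and $\mathbb E\|\hat\beta-\beta^*\|^8\le C\Delta_1^8$.*

Rematching is discontinuous, and $\hat\beta$ depends on the data being rematched. We handle both difficulties with a deterministic inequality.

Call $i\le n$ *loud* if $|w_i|>\lambda/2$, and let $B$ be the union of $S$ and the loud indices. The *competitors* of $i\in B$ are the elements of $[n]\setminus\{\pi(i)\}$ if $i$ is loud, and of $B\setminus\{\pi(i)\}$ otherwise. Let $g_i$ be the minimum of $|t_j-t_{\pi(i)}|$ over the competitors $j$. Define

$$\mathcal E_1=\sum_{i\in S}(\lambda^2+w_i^2)\mathbf 1\{|z_i|\le2\lambda+2|w_i|\},\qquad\mathcal E_2=\sum_{i\in B}w_i^2\,\mathbf 1\{g_i\le6|w_i|\}.$$

Their sum $\mathcal E=\mathcal E_1+\mathcal E_2$ does not involve $\hat\beta$.

**Lemma 3 (Stability of rematching).** *For every $\hat t\in\mathbb R^n$,*

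$$\|\tilde z-z\|^2\le C\min\{\mathcal E,\ \|z\|^2+\|w_B\|^2\}+C\|\hat t-t\|^2.$$

**Lemma 4 (Misses and collisions).** *We have $\mathbb E\mathcal E\le C\sigma^2s\psi_0$ and $\mathbb E\|w_B\|^2\le C\sigma^2s$. For $q\ge1$, with probability at least $1-Ce^{-q}$,*

$$\mathcal E\le C\sigma^2\min\{s\psi_0+Lq,\ sL+q\},\quad\|w_B\|^2\le C\sigma^2(s+q),\quad\|z\|^2\le C\tau^2(s+q).$$

**Theorem 1.** *Assume (C1)–(C4), $n\ge Cd$ and $\rho\le e^{cN}$. The output of Algorithms 1 and 2 satisfies*

$$\mathbb E\,\mathrm{Err}^2\le C\sigma^2\Big(\frac dN+\frac{s\psi}n\Big).\tag{3}$$

*Moreover, for $1\le q\le cn$, with probability at least $1-e^{-q}$,*

$$\mathrm{Err}\le C\sigma\Big(\sqrt{\frac{d+q}N}+\sqrt{\frac{s\psi+L\min(q,s)+q}n}\Big).\tag{4}$$

**Remarks on Theorem 1:**

1. Take $q=\log n$ and $n<p$. Then (4) has at least the confidence of (2), and its order is never larger. The restrictions of SMR on $s$ are replaced by $s\le(1-\alpha)N$.

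2. Let $m\le n$ and $s\ge\max(d,L^{3/2})$. Once $\rho\ge s^2/d$, the bound (3) is $C\sigma^2d/N$, the rate with no permutation at all. A guarantee for general sparse corruptions must be larger by a factor of order $sL/d$.

3. The proof uses only $L\ge\log(en/s)$. If $s$ is unknown, the theorem holds with $L=\log(en)$ throughout.

4. The rule of Goldenshluger & Lepski (2011) removes the need to know $k$. Compute $\hat\beta_j$ for each sparsity $j\le p$ with $Cj\log(ep/j)\le n$, and set $V_j=C\sigma\sqrt{j\log(ep/j)/N}$. Choose $j$ to minimize
$$V_j+\max_{j'\ge j}\big(\|\hat\beta_j-\hat\beta_{j'}\|-2V_{j'}\big)_+.$$
Lemma 2, applied at levels $q+j$, gives $\|\hat\beta_j-\beta^*\|\le V_j+H$ for all $j\ge k$, where $H=C\Delta_q$. The criterion at $k$ is then at most $V_k+2H$, so the selected error is at most $4V_k+3H$. The rest of the proof is unchanged.

5. Unlike the outlier results of Section 1, the theorem needs $\pi$ to be independent of the data. It also takes $\sigma$ as known and excludes exponentially small noise.

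## 4 Optimality

Let $\mathfrak R=\inf\sup\mathbb E\,\mathrm{Err}^2$. The supremum is over $k$-sparse $\beta^*$ with $\|\beta^*\|_\Sigma=\tau$ and over $\pi$ as in (C4). The infimum is over all estimators, which may know $\Sigma,\sigma,\tau,k,s$.

**Theorem 2.** *If $2\le k\le p/8$, then for every $\rho>0$,*

$$\mathfrak R\ge c\sigma^2\Big(\min\Big\{\rho^2,\frac dN\Big\}+\frac{s\psi}n\Big).$$

*The second term is a lower bound for estimating $e^*$ even when $\beta^*$ is known. Under the hypotheses of Theorem 1, the reverse inequality holds with $C$ in place of $c$.*

### 4.1 The Exact Constant

For $Z\sim\mathcal N(0,2\rho^2)$, define

$$\Psi=\mathbb E[Z^2;\,Z^2\le2L]+\mathbb P(Z^2>2L).$$

**Theorem 3.** *Consider a sequence of problems satisfying the hypotheses of Theorem 1, with $\kappa,\alpha$ fixed. Suppose $s\to\infty$, $s/n\to0$, $\rho/s\to0$ and $d/N=o(s\psi/n)$. Then*

$$\mathfrak R=(1+o(1))\,\sigma^2\frac sn\,\Psi,$$

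*and a polynomial-time estimator attains this risk.*

**Remarks on Theorems 2 and 3:**

1. We have $\Psi\sim2\rho^2$ for $\rho\ll\sqrt L$, and $\Psi\sim1+(2L)^{3/2}/(3\sqrt\pi\rho)$ for $\rho\gg\sqrt L$.

2. For general sparse corruptions, the corresponding factor is $2L$ (Donoho et al., 1992). Here $\sup_\rho\Psi/(2L)$ tends to $\max_{x>0}\mathbb P(\chi_3^2\le x)/x\approx0.214$. Permutations are thus easier even at the least favorable signal-to-noise ratio.

3. In the range of Theorem 1, known correspondences affect the optimal rate only through $N$ and $n$.

## 5 Conclusion

The joint error studied by SMR has the minimax order (3) whenever $d/N\le\rho^2\le e^{cN}$, and this order is attainable in polynomial time. The cost of a permuted measurement first rises and then falls with the signal-to-noise ratio. The exact constant for $\rho\gtrsim s$, and the joint rate when $s/N\to1$, are not determined here.

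# Supplementary Material

## S1 Proof of Theorem 1

Put $u=\hat t-t=A_2(\hat\beta-\beta^*)$ and $\hat z=\sqrt n\,\hat e$. Since $\rho^2e^{-\rho^2}\le C\psi$,

$$\Delta_q^2\le C\sigma^2\Big(\frac{d+q}N+\frac sN\cdot\frac{s\psi}n\Big).\tag{5}$$

Take a $1/2$-net on each support and apply Gaussian concentration. This gives $\sup_{v\in\mathcal U}\|A_2v\|\le C(\sqrt n+\sqrt{d+x})$ with probability at least $1-e^{-x}$. The vector $\hat\beta-\beta^*$ is $2k$-sparse and $d\le n$. Lemma 2 and Cauchy–Schwarz therefore give

$$(\mathbb E\|u\|^4)^{1/2}\le Cn\Delta_1^2,\qquad\mathbb P(\|u\|^2>Cn\Delta_q^2)\le2e^{-q}.\tag{6}$$

It remains to bound $\|\hat z-z\|^2$. We treat the two outcomes of step 4 separately.

**Case 1: $\|\hat t\|\le\sigma\sqrt n$.** Here $\hat z=0$. If $\|t\|>2\sigma\sqrt n$, then $\|z\|\le2\|t\|\le4\|u\|$. Thus

$$\|\hat z-z\|^2\le16\|u\|^2+\|z\|^2\mathbf 1\{\|t\|\le2\sigma\sqrt n\}.$$

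If $\rho\le10$, then $\rho^2\le C\psi$. The last term has mean at most $2s\tau^2\le C\sigma^2s\psi$. On the event of Lemma 4 it is at most $C\sigma^2(s\psi+q)$.

If $\rho>10$, the Chernoff bound for $\chi_n^2$ shows that the indicator is nonzero with probability at most $(2\sqrt e/\rho)^n\le e^{-n}$. The last term has mean at most $16n\sigma^2(2\sqrt e/\rho)^n\le C\sigma^2/\rho\le C\sigma^2\psi$.

**Case 2: $\|\hat t\|>\sigma\sqrt n$.** Now $n\sigma^2\le2\|t\|^2+2\|u\|^2$, so Lemma 3 gives

$$\|\hat z-z\|^2\le C\min(\mathcal E,\mathcal F)+C\|u\|^2,\qquad\mathcal F=\|z\|^2+\|w_B\|^2\,\frac{\|t\|^2+\|u\|^2}{n\sigma^2}.$$

The variable $\|w_B\|$ is independent of $t$, and $\mathbb E\|w_B\|^4\le3n^2\sigma^4$. Hence

$$\mathbb E\mathcal F\le Cs\tau^2+C(\mathbb E\|u\|^4)^{1/2}.$$

Together with $\mathbb E\mathcal E\le C\sigma^2s\psi_0$, Case 1, Lemma 2, (5) and (6), this proves (3).

For (4), intersect the event of Lemma 4 with $\{\|t\|^2\le Cn\tau^2\}$, which has probability at least $1-e^{-n}$. There are three possibilities.

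- If $q>s$, use $\mathcal E\le C\sigma^2(sL+q)$.
- If $q\le s$ and $\psi=\psi_0$, use $\mathcal E\le C\sigma^2(s\psi+Lq)$.
- If $q\le s$ and $\psi=\rho^2$, use $\mathcal F\le Cs\tau^2+C\|u\|^2$.

In each case $\|\hat z-z\|^2\le C\sigma^2(s\psi+L\min(q,s)+q)+C\|u\|^2$. Lemma 2, (5) and (6) now give (4) with failure probability $Ce^{-q}$. Increasing $q$ by a constant removes the factor $C$. ∎

## S2 Proof of Theorem 2

The reverse inequality follows from Theorem 1 if $\rho^2\ge d/N$, and from the zero estimator otherwise. For the lower bound, rescale so that $\sigma=1$.

**The signal.** Take $\pi$ to be the identity, and let $f$ be the first basis vector. The sparse Varshamov–Gilbert lemma (Massart, 2007, Lemma 4.10) gives $M\ge2$ unit vectors $v_j\perp f$ that are $(k-1)$-sparse and pairwise $c$-separated, with $\log M\ge cd$. For $0<\eta\le1$, put

$$\beta_j=\rho\,(f+\eta v_j)/\|f+\eta v_j\|_\Sigma.$$

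Their pairwise distances lie in $[c\rho\eta,C\rho\eta]$. The Kullback–Leibler divergences between the corresponding data laws are at most $CN\rho^2\eta^2$. Take $\rho\eta$ to be a small constant times $\min(\rho,\sqrt{d/N})$. Fano's inequality, or the two-point bound when $M$ is bounded, gives the first term.

Now fix $\beta^*$ and reveal it. Under a prior on $\pi$ independent of $A$, the posterior of $z$ depends only on $t$ and $(z_i+w_i)_{i\le n}$. We use two priors.

**Undetected swaps.** Fix $\lfloor n/2\rfloor$ disjoint pairs, and put $s'=\lfloor s/2\rfloor$. Swap each pair independently with probability $\varepsilon=s'/n\le1/2$.

For a given pair, Markov's inequality shows that at most $s'-1$ other pairs are swapped with probability at least $1/2$. On that event, both states of the given pair are allowed by (C4). The maximal risk for $z$ is therefore at least half the sum of the Bayes risks of the individual pairs.

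Swapping $(i,i')$ changes $z$ by a vector of length $\zeta=\sqrt2|t_i-t_{i'}|$, distributed as $|\mathcal N(0,4\rho^2)|$. When the pair is swapped, the posterior odds of a swap are

$$\frac\varepsilon{1-\varepsilon}\,e^{\zeta^2/2+\zeta G},\qquad G\sim\mathcal N(0,1).$$

If $\zeta^2\le L$ and $G\le0$, these odds are at most $(s/n)e^{L/2}\le\sqrt e$. The posterior mean then has squared error at least $c\zeta^2$. Summing over pairs gives

$$\sup_\pi\mathbb E\|\hat z-z\|^2\ge cs\,\mathbb E[\zeta^2;\zeta^2\le L]\ge cs\min(\rho^2,L^{3/2}/\rho).\tag{7}$$

**Nearby values.** Let $\pi$ be a uniform permutation of $[s]$, and put $\ell=\min(1,\rho)$. For $0\le j<\lceil\rho/\ell\rceil$, consider the intervals

$$I_j=[3j\ell,(3j+1)\ell),\qquad I_j'=I_j+2\ell.$$

Each has $\mathcal N(0,\rho^2)$-probability at least $c\ell/\rho$. Let $X_j$ count the points $t_1,\dots,t_{s'}$ in $I_j$, and let $X_j'$ count the points $t_{s'+1},\dots,t_{2s'}$ in $I_j'$. These are independent binomials with means at least $c\mu$, where $\mu=s\ell/\rho$. The Paley–Zygmund inequality gives $\mathbb E\min(X_j,X_j')\ge c\min(\mu,\mu^2)$.

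From $t$ alone we can thus select disjoint pairs whose values differ by between $\ell$ and $3\ell$. Their expected number is at least $cs\min(1,\mu)$.

Reveal $\pi$ up to exchanges of the two values within each selected pair. These exchanges are independent fair coins. Each changes $z$ on its own two coordinates, by a vector whose length lies in $[\sqrt2\ell,3\sqrt2\ell]$. Since $\ell\le1$, each contributes at least $c\ell^2$ to the Bayes risk. Hence

$$\sup_\pi\mathbb E\|\hat z-z\|^2\ge cs\min(\rho^2,1,s/\rho).\tag{8}$$

The minima in (7) and (8) sum to at least $\psi$. Dividing by $n$ completes the proof. ∎

## S3 Proof of Theorem 3

Take $\sigma=1$ and fix $\delta\in(0,1/10)$. Put $\theta=\sqrt{2L}\to\infty$ and $F(x)=\mathbb E[Z^2;|Z|\le x]$. We use three elementary facts.

- The density of $|Z|$ decreases, so $F(bx)\le b^3F(x)$ for $b\ge1$.
- We have $F(\theta)\asymp\min(\rho^2,L^{3/2}/\rho)$. Also $\Psi\asymp\psi$ for $\rho\le s$, and $\Psi\ge c$ for $\rho\ge1$.
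- If $\rho\le L$, then $\mathbb P(|Z|>\theta)\le\min(1,\rho^2/L)=o(F(\theta))$. If $\rho>L$, then $\mathbb P(|Z|>\theta)\to1$.

**Upper bound.** Use $\hat\beta$ from Algorithm 1. By Lemma 2, (5) and (6), both $n\mathbb E\|\hat\beta-\beta^*\|^2$ and $\mathbb E\|u\|^2$ are $o(s\Psi)$. If $\rho<1$, take $\hat z=0$. Its risk is at most $2s\rho^2=(1+o(1))s\Psi$.

If $\rho\ge1$, set $\hat z_i=(y_i-\hat t_i)\mathbf 1\{|y_i-\hat t_i|>(1+2\delta)\theta\}$. Separating the cases $|u_i|>\delta\theta$ and $|u_i|\le\delta\theta$ gives

$$\begin{aligned}(\hat z_i-z_i)^2\le{}&C_\delta u_i^2+Cw_i^2\mathbf 1\{|w_i|>(1+\delta)\theta\}\\&+\mathbf 1\{i\in S\}\Big[z_i^2\mathbf 1\{|z_i+w_i|\le(1+3\delta)\theta\}+(1+\delta)w_i^2\mathbf 1\{|z_i+w_i|>\theta\}\Big].\end{aligned}$$

Summed over $i$, the first line has mean $o(s\Psi)+O(n\theta e^{-(1+\delta)^2L})=o(s\Psi)$.

The first term in the bracket has mean at most $F(\theta)\,\mathbb E(1+3\delta+|w_i|/\theta)^3$. The second has mean at most $(1+\delta)\min\{1,(2\rho^2+3)/\theta^2\}$. By the third fact, the bracket has mean at most $(1+C\delta+o(1))\Psi$. Letting $\delta$ tend to zero slowly proves the upper bound.

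**Lower bound.** We compare a permutation prior with a product model, an approach studied by Greenshtein & Ritov (2009) and Han & Niles-Weed (2024). The estimate needed for the full range $\rho=o(s)$ is proved below.

Assume first that $\rho\ge1$. Reveal $\beta^*$. Choose a uniform $s$-subset $T\subseteq[n]$, and let $\pi$ be a uniform permutation of $T$. For $\gamma\in[1,2]$, put $Y_i=\sqrt\gamma z_i+w_i$.

Let $M_n(\gamma)$ be the Bayes risk for $z$ given $(t,Y)$, and let $M_1(\gamma)$ be that for $z_1$ given $(t_1,Y_1)$. Both are nonincreasing in $\gamma$. Put $I_n(\gamma)=I(z;Y\mid t)$ and $I_1(\gamma)=I(z_1;Y_1\mid t_1)$. The identity of Guo et al. (2005), valid for inputs with finite second moment, states that $I_n'=M_n/2$ and $I_1'=M_1/2$.

Since the $t_i$ are independent, $\mathcal D=nI_1-I_n$ is the divergence of the law of $(t,Y)$ from the product of the laws of $(t_i,Y_i)$. In particular $\mathcal D\ge0$. Integrating over $[1,1+\delta]$ gives

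$$M_n(1)\ge nM_1(1+\delta)-2\mathcal D(1+\delta)/\delta.\tag{9}$$

*Step 1: $\mathcal D=o(s)$.* The product of the marginals minimizes the divergence over product laws. We may therefore compare with the following product law: each index joins $T$ independently with probability $s/n$, and on $T$ the value $t_{\pi(i)}$ is replaced by a fresh $\mathcal N(0,\rho^2)$ variable. Revealing $T$ and using the chain rule gives

$$\mathcal D\le-\log\mathbb P(\mathrm{Bin}(n,s/n)=s)+I(t_T;X),\qquad X=(\sqrt\gamma\,t_{\pi(i)}+w_i)_{i\in T},$$

with $T$ fixed in the last term. The binomial has mode $s$ and variance at most $s$, so the first term is $O(\log s)$.

Round $t_T$ to a grid of width $\eta\le1$, and let $\mathcal H$ be the histogram of the rounded values. The law that $X$ would have under the rounded vector depends only on $\mathcal H$. Convexity of the divergence gives $I(t_T;X\mid\mathcal H)\le s\eta^2$.

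A nonnegative integer variable with mean $\mu$ has entropy at most $\log(1+\mu)+\mu\log(1+1/\mu)\le2\sqrt\mu$. If $p_j$ are the cell probabilities, the entropy of $\mathcal H$ is thus at most $2\sum_j\sqrt{sp_j}\le C\sqrt{s\rho/\eta}$. Consequently

$$\mathcal D\le C\log s+C\sqrt{s\rho/\eta}+s\eta^2.$$

Since $\rho=o(s)$ and $\eta$ is arbitrary, $\mathcal D=o(s)$.

*Step 2: the scalar risk.* Let $\gamma=1+\delta$. The event $\pi(1)\ne1$ has probability $\varepsilon=(s-1)/n$. Write $\mathbb E_1,\mathbb P_1$ for conditioning on it. Under $\mathbb P_1$, the variable $z_1$ has the law of $Z$. Its conditional law given $(t_1,Y_1)$ is Gaussian, with some mean $\mu$ and variance $v=\rho^2/(1+\gamma\rho^2)$.

Let $Q$ be the posterior probability of this event. The Bayes estimate is $Q\mu$, so

$$M_1(\gamma)\ge\varepsilon\,\mathbb E_1[v+(1-Q)^2\mu^2].$$

Under $\mathbb P_1$, the density of $Y_1$ given $t_1$ is at most $1/\sqrt{2\pi}$. Hence $Q\le2\varepsilon e^{Y_1^2/2}$, which tends to zero uniformly on $\mathcal A=\{Y_1^2\le(1-\delta)\theta^2\}$. It follows that

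$$M_1(\gamma)\ge(1-o(1))\,\varepsilon\big(\mathbb E_1[z_1^2;\mathcal A]+v\,\mathbb P_1(\mathcal A^c)\big).$$

The event $\mathcal A$ contains $\{|z_1|\le(1-3\delta)\theta,\ |w_1|\le\delta\theta\}$. So the first term is at least $(1-o(1))(1-3\delta)^3F(\theta)$. If $\rho>L$, the second term tends to $1/\gamma$. The third fact now gives $M_1(\gamma)\ge(1-C\delta-o(1))\varepsilon\Psi$.

Inserting both steps in (9) and letting $\delta\to0$ gives $M_n(1)\ge(1-o(1))s\Psi$.

Finally, let $\rho<1$. By rescaling and monotonicity in the noise level, the Bayes risk is at least $\rho^2$ times its value at $\rho=1$. It is therefore at least $(2-o(1))s\rho^2$. Since $\Psi\le2\rho^2$, the proof is complete. ∎

## S4 Lemmas

We use a three-colouring device, as in Pananjady et al. (2018). Colour the indices so that $i$ and $\pi(i)$ have different colours whenever $\pi(i)\ne i$. Within each colour class, the triples $(a_i,a_{\pi(i)},w_i)$ are independent.

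### Proof of Lemma 1

Suppose $\|h\|_1\le4\sqrt k\|h\|$. Split $h$ into blocks of $2k$ entries in decreasing order of magnitude. The block norms sum to at most $\|h\|+\|h\|_1/\sqrt{2k}\le4\|h\|$. Therefore

$$\|h\|^2/(2\kappa)\le h^T\hat\Sigma h\le4\|h\|\,\|\hat\Sigma h\|_*.$$

It follows that every $h$ satisfies

$$4\|h\|\le\|h\|_1/\sqrt k+32\kappa\|\hat\Sigma h\|_*.$$

Let $x$ be the minimizer and $h=x-x^0$. Then $\|\hat\Sigma h\|_*\le\Gamma(x)+\Gamma(x^0)$. Optimality of $x$ and sparsity of $x^0$ give

$$\|h\|_1/\sqrt k\le2\|h\|+32\kappa(\Gamma(x^0)-\Gamma(x)).$$

Combining these inequalities yields $\|h\|\le32\kappa\,\Gamma(x^0)$. Keeping the $k$ largest entries at most doubles the error. ∎

### Proof of Lemma 2

**Uniform deviations.** Put $\omega^2=\sigma^2+\tau^2$. For fixed $r>0$ and $v,v'\in\mathcal U$, let $R_i=(y_i-a_i^T(\beta^*+rv))/r$. Consider the five families

$$(a_i^Tv)(a_i^Tv'),\qquad y_ia_i^Tv/\omega,\qquad y_i^2/\omega^2,\qquad\cos R_i,\qquad(a_i^Tv')\sin R_i.$$

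Each is bounded and Lipschitz in $(v,v')$ with respect to the sub-exponential norm, with absolute constants.

Bernstein's inequality states that a sum of at most $N$ independent centered variables of sub-exponential norm at most $M$ exceeds $CM(\sqrt{Nx}+x)$ in magnitude with probability at most $2e^{-x}$. The set $\mathcal U^2$ has $2^{-j}$-nets of log-cardinality at most $C(j+1)d$. Apply the inequality in each colour class to the coarsest net and to the links between successive nets, with $x=C(j+1)(d+q)$.

If $d+q\le N$, level $j$ contributes at most $C2^{-j}(j+1)\sqrt{(d+q)/N}$ to the average over $i\le N$. So, with probability at least $1-e^{-q}/2$, all five averages are uniformly within

$$\delta_q=C\sqrt{(d+q)/N}$$

of their means.

There are at most $CN$ scales $r=2^j\sigma\le2\tau$. Once $K$ is fixed and $N\ge Cd$, a union bound makes the deviations at all these scales at most $K^{-2}$, except with probability $e^{-cN}$. For $q\le cN$, we may also require deviation at most $\delta_q\le K^{-2}$ at $r=\sigma$. After decreasing $c$, the total failure probability is at most $e^{-q}$. We work on this event, on which Lemma 1 applies.

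**Initialization.** Put $\epsilon=|S|/N\le1-\alpha$. Since $\mathbb EA^Ty/N=(1-\epsilon)\Sigma\beta^*$, Lemma 1 gives

$$\|\mathrm{Dec}(y)-(1-\epsilon)\beta^*\|\le C\delta_q\omega.\tag{10}$$

If $\hat\omega\le K\sigma$, then $\omega\le2K\sigma$. The error is at most $C\delta_q\omega+\epsilon\sqrt\kappa\,\tau\le C_K\Delta_q$.

Otherwise $\rho\ge K/2$ and $\hat\omega=\tau(1+O(K^{-2}))$. By (10), we also have $\|A\,\mathrm{Dec}(y)\|/\sqrt N=(1-\epsilon)\tau(1+O(K^{-2}))$. After step 2, therefore, $\|b-\beta^*\|\le C\tau/K^2$, with $C$ independent of $K$. The first scale lies in $[\tau/(4K),2\tau/K]$. For large $K$, it satisfies $\|b-\beta^*\|\le r$.

**One refinement.** Fix a $k$-sparse $b$ with $\|b-\beta^*\|\le r$, where $\sigma\le r\le2\tau/K$. The pair $(a_i,R_i)$ is centered and jointly Gaussian.

- For $i\notin S$, we have $\mathrm{Var}\,R_i\le2$ and $\mathrm{Cov}(a_i,R_i)=\Sigma(\beta^*-b)/r$.
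- For $i\in S$, we have $\mathrm{Var}\,R_i\ge\tau^2/r^2$ and $\mathrm{Cov}(a_i,R_i)=-\Sigma b/r$.

Now $\mathbb E\cos R_i=e^{-\mathrm{Var}R_i/2}$. Gaussian integration by parts gives $\mathbb E[a_i\sin R_i]=\mathrm{Cov}(a_i,R_i)\,\mathbb E\cos R_i$. Put $\nu=\mathbb E\hat\nu\ge\alpha/e$, and let $\nu_S\le\epsilon e^{-\tau^2/(2r^2)}$ be the contribution of $S$ to $\nu$. Then

$$\mathbb E\big[(r/N)A^T\sin R\big]=\nu\Sigma(\beta^*-b)-\nu_S\Sigma\beta^*.$$

For the next input $\tilde y=Ab+(r/\hat\nu)\sin R$, we have

$$A^T(\tilde y-A\beta^*)/N=\hat\Sigma(b-\beta^*)+\hat\nu^{-1}(r/N)A^T\sin R.$$

Let $\delta$ be the deviation bound at scale $r$. It is uniform in $b$, so it applies to the actual iterate. The leading terms cancel, and Lemma 1 bounds the next error by

$$C\big(\delta r+\epsilon\tau e^{-\tau^2/(2r^2)}\big).$$

Since $\delta\le K^{-2}$ and $\tau/r\ge K/2$, this is at most $r/2$ for large $K$. The induction continues down to $r=\sigma$, where the bound is $C\Delta_q$. In both branches $\|b\|\le C\omega\le\|y\|$, so step 4 returns $b$.

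**Moments.** Integrate the tail bound up to $q=c_1N$, its upper limit. On the remaining event, use $\|\hat\beta-\beta^*\|\le\|y\|+\sqrt\kappa\,\tau$. By Cauchy–Schwarz, this event contributes at most $CN^4\omega^8e^{-c_1N/2}$ to the eighth moment. This is at most $C\sigma^8/N^4$ when $\rho\le e^{c_1N/20}$. ∎

### Proof of Lemma 3

Write $u=\hat t-t$, so that $y_i-\hat t_i=z_i+w_i-u_i$.

For $i\in\hat S$, comparing $J(i)$ with $i$ gives $|\tilde z_i|\le2|y_i-\hat t_i|$. If $i\in\hat S\setminus B$, then $z_i=0$ and $|w_i|\le|u_i|$. This proves the bound with $\|z\|^2+\|w_B\|^2$. We turn to the bound with $\mathcal E$.

**Unflagged indices.** Only $i\in S\setminus\hat S$ contribute. If such an index has $|z_i|>2\lambda+2|w_i|$, then $|u_i|>|z_i|/2>\lambda$. Otherwise it is counted in $\mathcal E_1$. Hence

$$\sum_{i\in S\setminus\hat S}(\lambda^2+z_i^2)\le9\mathcal E_1+5\|u\|^2.\tag{11}$$

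**Flagged indices.** For $i\in\hat S$, put

$$D_i=|\hat t_{J(i)}-t_{\pi(i)}|,\qquad v_i=|u_i|+|u_{\pi(i)}|+\lambda\mathbf 1\{\pi(i)\notin\hat S\}.$$

Then $|\tilde z_i-z_i|\le D_i+|u_i|$. If $\pi(i)\notin\hat S$, then $\pi(i)\in S\setminus\hat S$. So (11) gives $\sum v_i^2\le C(\mathcal E_1+\|u\|^2)$.

Comparing $j=J(i)$ with $\pi(i)$ gives

$$|y_i-\hat t_j|+\lambda\mathbf 1\{j\notin\hat S\}\le|w_i|+v_i,\tag{12}$$

and thus $D_i\le2|w_i|+v_i$. If $v_i\ge|w_i|$ or $j=\pi(i)$, then $D_i\le3v_i$, which suffices.

In all other cases $D_i\le3|w_i|$. Also $i\in B$, because $i\notin S$ implies $\lambda<|w_i|+|u_i|<2|w_i|$. Among these indices, those with $g_i\le6|w_i|$ contribute at most $9\mathcal E_2$ to $\sum D_i^2$.

The remaining indices satisfy $v_i<|w_i|$, $j\ne\pi(i)$ and $g_i>2D_i$. We claim that $D_i\le3|u_j|$.

- If $j$ is a competitor of $i$, then $|u_j|\ge g_i-D_i\ge D_i$.
- Otherwise $|w_i|\le\lambda/2$ and $j\notin B$. The right side of (12) is less than $\lambda$, so $j\in\hat S$. Since $z_j=0$ and $|w_j|\le\lambda/2$, we get $|u_j|>\lambda/2\ge D_i/3$.

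Moreover, $J$ is injective on these indices. Indeed, $\pi(i)\in B$, and $g_i>2D_i$ makes $\pi(i)$ the unique minimizer of $|t_l-\hat t_j|$ over $l\in B$. Their total contribution is therefore at most $9\|u\|^2$. ∎

### Proof of Lemma 4

Take $\sigma=1$. Since $\mathbf 1\{|x|>\lambda/2\}\le e^{x^2/4-\lambda^2/16}$,

$$\mathbb E\big[(1+|w_i|)e^{w_i^2/8};\ i\text{ loud}\big]\le Ce^{-9L/4}\le C(s/n)^2.\tag{13}$$

So $W=\sum_{i\text{ loud}}w_i^2$ satisfies $\mathbb Ee^{W/8}\le e^{Cs}$. We also have

$$|B|\le s+W,\qquad\|w_B\|^2\le\|w_S\|^2+W,\qquad\|z\|\le2\|t_S\|,\qquad\mathcal E\le s\lambda^2+2\|w_B\|^2.$$

With chi-square tail bounds, these prove the claims on $w_B$ and $z$, and the bound $\mathcal E\le C(sL+q)$. For the other tail bound on $\mathcal E$, we may now assume $q\le s$.

**Misses.** For $i\in S$, the variable $z_i\sim\mathcal N(0,2\rho^2)$ is independent of $w_i$ and has density at most $1/\rho$. The $i$th summand $X_i$ of $\mathcal E_1$ therefore satisfies $\mathbb Ee^{X_i/\lambda^2}\le1+C\lambda/\rho$. Hence $\mathbb E\mathcal E_1\le CsL^{3/2}/\rho$. Chernoff's bound in each colour class gives $\mathcal E_1\le C(sL^{3/2}/\rho+Lq)$ with probability at least $1-3e^{-q}$.

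**Collisions.** Condition on $w$. The probability that $t_{\pi(i)}$ falls within $6|w_i|$ of one of $b$ given points is at most $5(1+|w_i|)\min(1,b/\rho)$.

For $i\in S$, the set $B$ is independent of $w_i$, and $\mathbb E|B|\le Cs$. The indices that are not loud thus contribute at most $Cs\min(1,s/\rho)$ to $\mathbb E\mathcal E_2$. By (13), the loud indices contribute at most

$$Cn(s/n)^2\min(1,n/\rho)\le Cs\min(1,s/\rho).$$

This proves the bound on $\mathbb E\mathcal E$.

For the tail, $q\le s$ implies $|B|\le C_1s$ with probability at least $1-e^{-q}$. Put $b_i=n$ for loud $i$ and $b_i=C_1s$ otherwise, and set

$$p_i=5(1+|w_i|)\min(1,b_i/\rho)\,\mathbf 1\{i\in B\}.$$

This is a function of $w_i$ alone.

Write $\mathcal E_2\le\mathcal E^<+\mathcal E^>$, where the two sums use only competitors $j<\pi(i)$ and $j>\pi(i)$ respectively. Given $w$, reveal $t_1,\dots,t_n$ in increasing order. The $i$th indicator in $\mathcal E^<$ is decided when $t_{\pi(i)}$ is revealed. On $\{|B|\le C_1s\}$, its conditional probability is at most $p_i$. Using (13) again,

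$$\mathbb E\big[e^{\mathcal E^</8};\,|B|\le C_1s\big]\le\prod_{i\le n}\mathbb E\big(1+p_ie^{w_i^2/8}\big)\le e^{Cs\min(1,s/\rho)}.$$

Revealing in decreasing order gives the same bound for $\mathcal E^>$. Hence $\mathcal E_2\le C(s\min(1,s/\rho)+q)$ with probability at least $1-3e^{-q}$. Adding the bound on $\mathcal E_1$ completes the proof. ∎
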